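# Approximating Metric Single-Sink Link Installation with a Bounded Number of Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-sink link installation (buy-at-bulk network design) when routes must have few edges. An instance has three parts:

(1) a metric on $n$ nodes, with one sink and several sources of arbitrary demand;

(2) $q$ cable types, each with a capacity and a cost per unit length;

(3) a number of levels $h$.

Cables may be laid between any two nodes, and each demand must reach the sink along one path of at most $h$ edges. Salman, Cheriyan, Ravi and Subramanian gave an $O(\log n)$-approximation for $h=2$. We give deterministic polynomial-time algorithms, with $h$ and $q$ part of the input.

Without violating the level bound, we obtain the guarantee $O(h\min\{h,q\})$, which is a constant for every fixed $h$. For $h\ge 20\log n$ we obtain $O((\log\log\log n)^2)$, and a constant if in addition $h\ge\log^{1+\gamma}n$ for a fixed $\gamma>0$. For every $h$, if $(1+\varepsilon)h+\min\{h,q-1\}$ levels may be used, we come within a factor $O(1/\varepsilon+\log\log h)$ of the best $h$-level network.

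**Keywords:** Buy-at-Bulk Network Design, Hop Constraints, Approximation Algorithms

## 1 Introduction

### 1.1 The problem

A mobile operator has to connect its base stations to one switching office. Lines of several sizes can be leased between any two sites, and a large line is much cheaper per unit of traffic than a small one. It pays to collect the traffic of nearby stations, merge it with other traffic further on, and so forth. But every site at which traffic is regrouped adds delay and can fail. The operator therefore allows at most $h$ lines between a station and the office. Which network is cheapest?

Without the last requirement, this is the single-sink link-installation problem of Salman, Cheriyan, Ravi and Subramanian [SCRS 01], which has constant-factor approximations. The same paper introduced the *two-level* version, $h=2$. We consider every $h$.

The level bound causes two difficulties. First, the optimum is very sensitive to $h$. Take $n$ evenly spaced points on a line and one cable of unlimited capacity. For $h\le\log n$, the best $h$-level network costs $\Theta(hn^{1/h})$ times the unrestricted optimum, and the ratio is unbounded for every polylogarithmic $h$ [DES 10]. So the unrestricted optimum is too weak a lower bound.

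Second, the usual reduction to trees [SCRS 01, Theorem 3.2] no longer applies. Of two routes leaving a node, one may be cheaper per unit of flow while the other has fewer edges. Then neither can replace the other.

### 1.2 Our results

All results are for metrics, with arbitrary demands and cable types. Costs are compared with $\mathrm{OPT}_h$, the cost of the best $h$-level network.

* **Few levels.** We find an $h$-level network of cost $O(h\min\{h,q\})\,\mathrm{OPT}_h$ (Theorem 4.1 and Corollary 5.7).
* **Any number of levels.** We find a network of cost $O(1/\varepsilon+\log\log h)\,\mathrm{OPT}_h$ with at most $(1+\varepsilon)h+\min\{h,q-1\}$ levels. With $5h^{1+\varepsilon}$ levels, the factor is $O(\log(2/\varepsilon))$ (Theorem 5.1).
* **Many levels.** For $h\ge20\log n$ we find an $h$-level network of cost $O((\log\log\log n)^2)\,\mathrm{OPT}_h$. The factor is a constant if also $h\ge\log^{1+\gamma}n$ for a fixed $\gamma>0$ (Theorem 6.1).

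Thus the constant-factor approximability of the unrestricted problem extends, with no violation, to every fixed $h$ and to every $h$ slightly above $\log n$. Between these ranges we do not obtain a constant without violation. There, the guarantee without violation is at worst $O(\log n\cdot\min\{\log n,q\})$.

The algorithms round one linear program, and examine each source's fractional route scale by scale. A range of scales in which the route has few nodes is crossed by a single long edge. A range in which it has many nodes is crossed by solving an instance without a level bound and thinning out the solution. The networks for different ranges are built independently. They are then joined by links that the nearby thickest cables pay for.

### 1.3 Previous work

Without a level bound, Guha, Meyerson and Munagala [GMM 09] gave the first constant factor. Talwar [Tal 02] obtained one deterministically by rounding the linear program of Garg et al. [GKK+01]. Gupta, Kumar and Roughgarden [GKR 03] gave a sampling algorithm.

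For $h=2$, [SCRS 01] proves the guarantee $O(\log n)$ and a logarithmic hardness result. That reduction counts edges in a given incomplete graph. It does not survive metric completion, and so does not conflict with Theorem 4.1. With $h=2$ and unit demands, the metric problem is facility location with concave costs, which has a constant-factor approximation [HMM 03].

One cable of unlimited capacity gives the metric bounded-depth Steiner tree problem. Althaus et al. [AFH+05] obtained the guarantee $O(\log n)$ for bounded-depth spanning trees. Kantor and Peleg [KP 09] obtained a guarantee exponential in $h$ for the Steiner version. In general graphs, hop-constrained design has polylogarithmic bicriteria approximations [MRS+98, HHZ 21, CJ 24]. Height reduction (see [CEKP 15]) flattens an unrestricted buy-at-bulk solution at a loss of $O(hn^{1/h})$. For general cables and $h\ge3$, we know of no earlier guarantee independent of $n$ that respects or nearly respects a small level bound.

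We use several known ideas. Filtering a fractional solution and selecting disjoint balls come from [LV 92, STA 97, Tal 02]. Charging to disjoint regions scale by scale follows the moat bound of [SCRS 01]. Lemma 5.3 is the sampling argument of [GKR 03], combined with the light approximate shortest-path trees of [KRY 95]. We prove it because our relaxation does not require cables to get thicker along a route.

## 2 Preliminaries

### 2.1 Formalizing the problem

Let $(V,d)$ be a metric on $n$ nodes with sink $t$. Each source $s\neq t$ has a positive integer demand $dem_s$. Cable type $j$ has capacity $u_j>0$ and cost $c_j>0$ per unit length. Let $f(x)$ be the least cost of a multiset of cables of total capacity at least $x$.

A *network* consists of one $s$–$t$ path in the complete graph on $V$ for each source $s$, together with cables on each edge that cover the demand using it. It has $h$ *levels* if every path has at most $h$ edges. For $h\ge n$ the bound is void, so we assume $h<n$.

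We scale $d$ so that distinct nodes are more than 20 apart. We write $B(v,r)$ for the closed ball and put $R_i=8^i$. Logarithms are binary unless a base is shown. Iterated logarithms inside $O(\cdot)$ are taken to be at least 1.

### 2.2 Grades

For each cable type, round both entries of $(c_j,\,c_j/u_j)$ up to integer powers of 4. Discard duplicates, and discard any pair that is at least another pair in both entries. The remaining pairs $(\sigma_\kappa,\delta_\kappa)$, $\kappa=1,\dots,k$, are the *grades*. We have $k\le q$, and we order them so that
$$\sigma_{\kappa+1}\ge4\sigma_\kappa,\qquad \delta_{\kappa+1}\le\delta_\kappa/4 .$$
Larger grades are called *thicker*.

A *link* $\ell$ is an edge with a grade, and we write $d(\ell),\sigma(\ell),\delta(\ell)$ for its data. A *design* gives every source a walk of links to $t$. Its *price* has two parts. The fixed cost is $\sigma(\ell)d(\ell)$ for every link used. The routing cost is $dem_s\,\delta(\ell)d(\ell)$ each time a source $s$ traverses a link $\ell$. A link from a node to itself is ignored.

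**Lemma 2.1** *A design of price $C$ yields a network of cost at most $C$, and a network of cost $C$ yields a design of price at most $8C$. Neither conversion increases the number of edges on a route.*

**Proof:** Given a design, erase the cycles of each walk. On a link carrying demand $x$, install $\lceil x/u_j\rceil$ copies of the cable $j$ that defined its grade. This costs at most $\sigma(\ell)+\delta(\ell)x$ per unit length.

Conversely, consider a multiset of cables attaining $f(x)$. Its member $j$ with least $c_j/u_j$ satisfies $c_j\le f(x)$ and $xc_j/u_j\le f(x)$. So some grade has $\sigma_\kappa+\delta_\kappa x\le8f(x)$. Give each edge the best grade for its load. □

### 2.3 The linear program

A *fractional design* consists of a random $s$–$t$ path of links $Q_s$ for each source, and numbers $y_\ell$ with $y_\ell\ge\Pr[\ell\in Q_s]$ for all $s$ and $\ell$. Its value is $F+G$, where
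$$F=\sum_\ell\sigma(\ell)d(\ell)y_\ell,\qquad G=\sum_s dem_s\,\mathbb E\sum_{\ell\in Q_s}\delta(\ell)d(\ell).$$

We minimize the value subject to every $Q_s$ having at most $h$ links. This is a linear program of polynomial size. Each source sends a unit flow through $h$ layers of copies of the links, and its total flow on the copies of $\ell$ is at most $y_\ell$. Decomposing the flows and erasing cycles gives the distributions explicitly. We fix an optimal solution. By Lemma 2.1,
$$F+G\le8\,\mathrm{OPT}_h .$$

## 3 A fractional moat bound

Give each node of $Q_s$ a *position*, its distance from $s$ along the path. The links of $Q_s$ then occupy consecutive half-open intervals. For $i\ge1$, *window* $i$ is the interval $(R_{i-1},R_i]$. Let $T_s\ge1$ be the largest $i$ with $R_i<d(s,t)$. The path covers windows $1,\dots,T_s$ completely, and $d(s,t)\le8R_{T_s}$.

Let $\mu_s(i)$ be the expected number of internal nodes of $Q_s$ with position in window $i$. Let $g_s(i)$ be the expectation of $\sum_{\ell\in Q_s}\delta(\ell)\cdot(\text{length of }\ell\text{ inside window }i)$, and put $g_s(0)=0$. Then
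$$\sum_i\mu_s(i)\le h-1,\qquad \sum_s dem_s\sum_i g_s(i)\le G. \tag{1}$$

For parameters $0<\eta\le1$ and $M\ge1$, define the *share* of a link at scale $j$ by
$$\lambda_j(\ell)=\min\{d(\ell),R_j\}\cdot\mathbf 1\!\left[d(\ell)\ge\frac{R_j}{16M}\right]+\frac{R_j}{\eta}\cdot\mathbf 1\!\left[d(\ell)\ge\frac{R_j}{10}\right].$$
The first term equals $d(\ell)$ for $O(1+\log M)$ values of $j$. All other contributions form geometric series. Hence
$$\sum_j\lambda_j(\ell)=O(1/\eta+\log M)\,d(\ell). \tag{2}$$

A node set $X$ *supports* $(j,\kappa)$ if $\sum y_\ell\lambda_j(\ell)\ge R_j/2$, where the sum is over links of grade at least $\kappa$ with an end in $X$. This remains true when $X$ grows or $\kappa$ decreases.

An integer interval $(i,j]$ with $0\le i<j\le T_s$ is a *stride* of $s$ if $\sum_{i<x<j}\mu_s(x)\le1-\eta$. In particular, $(j-1,j]$ is a stride for every $\eta$.

**Lemma 3.1** *If $(i,j]$ is a stride of $s$ and $\mu_s(j)\le M$, we can compute a grade $\kappa$ such that*

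(a) $\delta_\kappa R_j\le\frac{20}{\eta}\,(g_s(j-1)+g_s(j))$, *and*

(b) $B(s,R_{i+1})$ *supports* $(j,\kappa)$.

**Proof:** Suppose first that $j\ge i+2$. Let $\kappa$ be the thinnest grade with $7R_{j-2}\,\delta_\kappa\le2g_s(j-1)/\eta$. The thickest grade qualifies, since window $j-1$ has length $7R_{j-2}$. This choice gives (a).

With probability at least $\eta$, no node has position in $(R_i,R_{j-1}]$. In that event a single link starts in $B(s,R_i)$ and covers window $j-1$. Its length is at least $7R_{j-2}\ge R_j/10$. By Markov's inequality, a link thinner than $\kappa$ covers that window with probability at most $\eta/2$. So the links of grade at least $\kappa$ and length at least $R_j/10$ that have an end in the ball carry total $y$-value at least $\eta/2$. This gives (b).

Now suppose that $j=i+1$. Let $\kappa$ be the thinnest grade with $R_{j-1}\delta_\kappa\le g_s(j)$. Again it exists and satisfies (a). Window $j$ has length $7R_{j-1}$, and links thinner than $\kappa$ cover at most $R_{j-1}$ of it in expectation. The expected number of links meeting the window is at most $M+1\le2M$. So links shorter than $R_j/(16M)$ also cover at most $R_{j-1}$ in expectation.

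The remaining links cover at least $5R_{j-1}\ge R_j/2$ in expectation. Each starts in $B(s,R_j)$ and covers at most $\min\{d(\ell),R_j\}$. This gives (b). □

As with moats, disjoint sets can be charged together.

**Lemma 3.2** *Fix $j$. Suppose that $X_m$ supports $(j,\kappa_m)$ for $m=1,2,\dots$, and that sets with the same grade are disjoint. Then*
$$\sum_m\sigma_{\kappa_m}R_j\le6\sum_\ell\sigma(\ell)\,y_\ell\,\lambda_j(\ell).$$

**Proof:** Multiply the inequality for $X_m$ by $2\sigma_{\kappa_m}$ and add. A link is counted at most twice for each grade up to its own. The values $\sigma_\kappa$ of these grades sum to at most $\frac43\sigma(\ell)$. □

A *request* is a tuple $(s,i,j,\kappa)$. It asks to take $s$ from scale $i$ to scale $j$ in grade $\kappa$. A *station* is a node labeled with a *reach* $j$ and a grade $\kappa$, and its *weight* is $\sigma_\kappa R_j$. A node may carry several stations.

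**Procedure Select.** For each pair $(j,\kappa)$, scan its requests in order of nondecreasing $i$. If $B(s,R_{i+1})$ meets the ball of a station already opened for this pair, assign the request to that station. Otherwise open a station at $s$ with this ball, and assign the request to it.

**Corollary 3.3** *Select assigns each request $(s,i,j,\kappa)$ to a station of reach $j$ and grade $\kappa$ within distance $16R_i$ of $s$. If $i=0$, the station is at $s$. If all requests satisfy Lemma 3.1(b) with the same $\eta$ and $M$, the total weight of the stations is $O(1/\eta+\log M)F$.*

**Proof:** The distance is at most $2R_{i+1}=16R_i$, which is less than 20 when $i=0$. For the weight, sum Lemma 3.2 over $j$ and use (2). □

## 4 Networks with few levels

**Theorem 4.1** *An $h$-level network of cost $O(h^2)\,\mathrm{OPT}_h$ can be found in polynomial time.*

### 4.1 The algorithm

Take $\eta=1/(2h)$ and $M=h$. For each source, divide $(0,T_s]$ greedily from the left into longest possible strides. Every stride $(i,j]$ except the last has $\sum_{i<x\le j}\mu_s(x)>1-\eta$. By (1) there are at most $(h-1)/(1-\eta)<h$ of these, so there are at most $h$ strides in all.

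Lemma 3.1 turns each stride into a request. The last request of a source has *height* 1, the one before it has height 2, and so on. Run Select separately for each height.

For a request $\rho$, let $P(\rho)$ be the sum of $\delta_\kappa R_j$ over $\rho$ and all later requests of the same source. Each station $z$ picks, among the requests assigned to it, a request $\rho_z$ with least $P$. It gets one outgoing link of its own grade. The link goes to $t$ if $\rho_z$ has height 1. Otherwise it goes to the station of the request that follows $\rho_z$.

Each source starts at the station of its first request, which is at the source itself, and follows outgoing links.

### 4.2 The performance ratio

The height drops by one with each link, so every route has at most $h$ links.

Let $\rho_z=(s,i,j,\kappa)$. Then $z$ is within $2R_j$ of $s$, and the other end of its link is within $16R_j$ of $s$. The link therefore has length at most $18R_j$. By Corollary 3.3, applied to each of the $h$ heights, the fixed cost is $O(h^2)F$.

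By induction on the height, the route from $z$ costs at most $18P(\rho_z)$ per unit of demand. Indeed, suppose that $\rho'$ follows $\rho_z$ and is assigned to $z'$. The cost is then at most
$$18\delta_\kappa R_j+18P(\rho_{z'})\le18\delta_\kappa R_j+18P(\rho')=18P(\rho_z).$$
So a source with first request $\rho$ pays at most $18P(\rho)$ per unit. By Lemma 3.1(a) and (1), the routing cost is $O(h)G$. Lemma 2.1 completes the proof of Theorem 4.1. □

## 5 Networks with any number of levels

**Theorem 5.1** *For every $0<\varepsilon\le1$, each of the following can be found in polynomial time:*

(a) *a network with at most $(1+\varepsilon)h+\min\{h,q-1\}$ levels and cost $O(1/\varepsilon+\log\log h)\,\mathrm{OPT}_h$;*

(b) *a network with at most $5h^{1+\varepsilon}$ levels and cost $O(\log(2/\varepsilon))\,\mathrm{OPT}_h$.*

Section 4 loses in three places: the term $1/\eta$, the term $\log M$, and the separate stations for each height. The extra levels allow a larger $\eta$. We avoid a large $M$ by treating crowded windows in blocks (Subsections 5.1 and 5.2). We avoid heights by joining the stations differently (Subsection 5.3).

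### 5.1 Dividing the scales

The algorithm has two parameters, a number $\eta\le1/2$ and a power of two $L\geq 1$. Put $\Lambda=\eta\,8^{3(L-1)}$. We will always have $\Lambda\le h$. For $i\ge1$ define
$$m_s(i)=\max_x\big(\log_8(\Lambda\mu_s(x))-|i-x|\big),$$
with $\log 0=-\infty$. Then $m_s(i\pm1)\le m_s(i)+1$, and
$$\mu_s(i)\le8^{m_s(i)}/\Lambda,\qquad\sum_i8^{m_s(i)}\le\tfrac97\Lambda\sum_x\mu_s(x)\le2\Lambda h. \tag{3}$$

An integer interval $I=(a,b]$ with $a\ge0$ is *dyadic* if its size $|I|=b-a$ is a power of two that divides $a$. It is *crowded* for $s$ if $m_s(i)\ge2|I|$ for all $i\in I$. The *blocks* of $s$ are its maximal crowded dyadic intervals with $|I|\ge L$ and $a<T_s$. They are pairwise disjoint.

Divide each maximal run of the remaining indices in $(0,T_s]$ greedily into strides, as in Section 4. The blocks and strides, in increasing order, are the *segments* of $s$. Only the last segment can extend beyond $T_s$.

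**Lemma 5.2** *Suppose that $s$ has $\beta$ blocks and $\nu$ strides.*

(a) *On strides, $\mu_s(i)\le64/\eta$. On a block $I$, $\mu_s(i)\le M_I:=8^{6|I|}/\eta$.*

(b) *The sizes of adjacent blocks differ by a factor of at most 2. A block that follows a stride has size $L$.*

(c) *$\sum_I64^{|I|}\le2\Lambda h$, where the sum is over the blocks of $s$.*

(d) $\nu\le(h-1)/(1-\eta)+\beta+1$.

**Proof:** If $i$ lies in a stride, the dyadic interval of size $L$ containing it is not crowded. Hence $m_s(i)<3L-1$. If $i$ lies in a block $I$, the dyadic parent of $I$ is not crowded. Hence $m_s(i)<6|I|-1$. With (3), these bounds give (a).

A block $I'$ containing $i+1$ or $i-1$ has $2|I'|\le m_s(i)+1$. Since sizes are powers of two, the same bounds give (b).

A block $(a,b]$ has $64^{b-a}\le8^{m_s(a+1)}$, so (c) follows from (3). For (d), there are at most $\beta+1$ runs. Every stride but the last of its run has $\mu_s$-sum above $1-\eta$. □

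By (c), block sizes lie between $L$ and $(3L+\log_8h)/2$. The number of possible sizes is therefore at most
$$\Delta=O\!\left(\log\left(2+\frac{\log h}{L}\right)\right).$$

### 5.2 Crossing a block

We first consider rounding with no level bound.

**Lemma 5.3** *In any metric $d$, if there is a fractional design of value $Z$, with paths of any number of links, then there is a design of price $O(Z)$.*

**Proof:** Let $S_1$ consist of $t$ and all sources, and let $S_{k+1}=\{t\}$. For $2\le\kappa\le k$, let $S_\kappa$ contain $t$ and, independently, each source $v$ with probability $\min\{1,\ dem_v\,\delta_{\kappa-1}/\sigma_\kappa\}$. Let $\tau_\kappa$ be the length of a minimum spanning tree on $S_\kappa$.

Give each edge the sum of its $y$-values in grades at least $\kappa$. For every source in $S_\kappa$, add the probability that its path uses the edge in a thinner grade. Every cut separating a node of $S_\kappa$ from $t$ now has value at least 1. A minimum spanning tree on the terminals costs at most twice such a fractional Steiner tree [GB 93]. Thus
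$$\sigma_\kappa\mathbb E\tau_\kappa\le2\sigma_\kappa\sum_{\text{grade}(\ell)\ge\kappa}d(\ell)y_\ell+2\delta_{\kappa-1}\sum_v dem_v\,\mathbb E[\text{length of }Q_v\text{ in grades}<\kappa],$$
where the second term is absent for $\kappa=1$. Summing geometric series gives $\sum_\kappa\sigma_\kappa\mathbb E\tau_\kappa\le\frac83Z$.

Every rooted graph has a spanning tree of at most three times the minimum length, in which distances from the root grow by a factor of at most 2 [KRY 95]. Apply this to $S_\kappa\cup S_{\kappa+1}$, with $S_{\kappa+1}$ contracted to the root. We obtain a forest of length at most $3\tau_\kappa$ that takes each $u\in S_\kappa$ to $S_{\kappa+1}$ within length $2d(u,S_{\kappa+1})$. Buy this forest in grade $\kappa$. The expected fixed cost, over all $\kappa$, is $O(Z)$.

A source $v$ follows the forests $1,\dots,k$ in turn. Let $A_\kappa$ be the distance it travels in the first $\kappa$ forests. Then $A_\kappa\le3A_{\kappa-1}+2d(v,S_{\kappa+1})$. Since $\delta_{\kappa+1}\le\delta_\kappa/4$, it pays at most
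$$\sum_\kappa\delta_\kappa A_\kappa\le8\sum_\kappa\delta_\kappa\,d(v,S_{\kappa+1})$$
per unit of demand. For $\kappa=k$ we have $\sum_v dem_v\,\delta_k\,d(v,t)\le Z$. For $\kappa<k$ and $S=S_{\kappa+1}$,
$$\sum_v dem_v\,\delta_\kappa\,\mathbb E\,d(v,S)\le\sigma_{\kappa+1}\,\mathbb E\sum_{v\in S\setminus\{t\}}d(v,S\setminus\{v\})\le\sigma_{\kappa+1}\mathbb E\tau_{\kappa+1}.$$
The first inequality uses independence, and the fact that a source chosen with probability 1 contributes nothing on the left. So the expected price is $O(Z)$. □

For a dyadic interval $I=(a,b]$, let $X_I$ be the set of sources that have $I$ as a block. We consider only intervals with $X_I\ne\emptyset$. Put $N_I=2|I|M_I$ and
$$F_I=\sum_{\ell:\ d(\ell)\ge R_a/N_I}\sigma(\ell)\,y_\ell\min\{d(\ell),R_b\},\qquad G_I=\sum_{s\in X_I}dem_s\sum_{i=a}^bg_s(i).$$

For $j\in I$, the shares with parameters $(1,M_I)$ vanish on links shorter than $R_a/N_I$, and are at most $11\min\{d(\ell),R_b\}$ on the others. So these shares satisfy
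$$\sum_\ell\sigma(\ell)\,y_\ell\,\lambda_j(\ell)\le11F_I. \tag{4}$$

**Lemma 5.4** $\sum_IF_I=O(\Delta+\log(1/\eta))\,F$ *and* $\sum_IG_I\le2G$.

**Proof:** Fix a link $\ell$ and a size $z$. The intervals of size $z$ with $R_b\le d(\ell)$ have $\sum R_b\le\frac87d(\ell)$. Any other interval to which $\ell$ contributes has $R_a/N_I\le d(\ell)<R_b$. There are at most $2+(\log_8N_I)/z\le9+\log_8(1/\eta)/z$ such intervals. Summing over the sizes, which are distinct powers of two, proves the first bound. The second follows from (1), since each $g_s(i)$ is counted at most twice. □

A *relay system* is a set of nodes, called *relays*, that includes $t$. Some relays are *exits*, and each exit has a grade. Every relay other than $t$ and the exits has one outgoing link to another relay.

In a relay system for $I=(a,b]$, the *weight* of an exit of grade $\kappa$ is $\sigma_\kappa R_b$. The *toll* of a relay is the routing cost per unit of following the links from it, plus $\delta_\kappa R_b$ if they end at an exit of grade $\kappa$.

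**Lemma 5.5** *For each $I=(a,b]$ we can compute a relay system with the following properties.*

(a) *From any relay, at most $8^{|I|}$ links lead to an exit or to $t$. This end is within distance $R_b$ of the relay.*

(b) *Each $s\in X_I$ has a relay $w_s$ within distance $17R_a$.*

(c) *The fixed cost of the links, the weight of the exits, and $\sum_{s\in X_I}dem_s\,\mathrm{toll}(w_s)$ are all $O(F_I+G_I)$.*

**Proof:** Write $r=R_a$, $R=R_b$ and $N=N_I$.

*Step 1: Grouping the sources.* For $s\in X_I$, apply Lemma 3.1 to $(a,a+1]$ with parameters $(1,M_I)$, obtaining a grade $\kappa_s$. Scan $X_I$ from the thickest $\kappa_s$ to the thinnest. A source becomes a *center* if $B(s,8r)$ meets the ball of no earlier center. Otherwise it joins a center whose ball it meets.

Each source is within $16r$ of its center $v$, and $\kappa_v\ge\kappa_s$. Let $D_v$ be the total demand in the group of $v$. Lemma 3.2, (4) and Lemma 3.1(a) give
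$$\sum_v(\sigma_{\kappa_v}+\delta_{\kappa_v}D_v)\,r=O(F_I+G_I). \tag{5}$$

*Step 2: An instance with no level bound.* Place demand $D_v$ at each center, and use the truncated metric $d'=\min\{d,R\}$. We construct a fractional design of value $O(F_I+G_I)$ for this instance.

Center $v$ picks a member $s$ of its group with probability $dem_s/D_v$, a path $Q_s$, and a uniform $\theta\in(0,R]$. It walks to $s$ in grade $\kappa_v$ and then follows $Q_s$. If it comes to the link whose interval contains $\theta$, it takes instead a *substitute* link of the same grade directly to $t$.

Consider a link of $Q_s$ with interval $J$, and put $J'=J\cap(0,R]$. The link is traversed only if $J=J'$, and it is replaced with probability $|J'|/R$. So the link and its substitute contribute expected $d'$-length at most $2|J'|$.

Call the link *minor* if $J\subseteq(0,2r]$ or $|J|<r/N$, and *major* otherwise. In expectation, at most $|I|M_I+1\le N$ links meet $(r,R]$. Hence the expected sum of $|J'|$ over minor links is at most $3r$.

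Change the grade of the minor links and their substitutes to $\kappa_v$. Together with the first link, they have expected length at most $22r$. Let each center add its own usage probabilities of these links to the $y$-values of the new design. By (5), their fixed and routing costs total $O(F_I+G_I)$.

For the major links, take every $\ell$ with $d(\ell)\ge r/N$. Add $y_\ell$ to the new value of $\ell$. Also add $y_\ell d'(\ell)/R$ to the links of the same grade from its two ends to $t$. This covers the use of major links and their substitutes by every center, at fixed cost at most $3F_I$. A major link has $|J'|\le2|J\cap(r,R]|$, so the corresponding routing cost is at most $4G_I$. Finally, erase cycles from the walks.

*Step 3: A tree.* By Lemma 5.3, the instance has a design of price $O(F_I+G_I)$. We compute one using Lemma 2.1 and the deterministic constant-factor algorithm of [Tal 02] for the problem with no level bound. Among its links, take a shortest-path tree toward $t$ under the lengths $\delta(\ell)d'(\ell)$. If $x_\ell$ is the demand on tree link $\ell$, then
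$$C:=\sum_\ell(\sigma(\ell)+\delta(\ell)x_\ell)\,d'(\ell)=O(F_I+G_I).$$

*Step 4: Cutting and thinning.* Let $\pi(u)$ be the $d'$-length of the tree path from $u$ to $t$. Choose $\alpha\in[0,R)$ uniformly. The tree link from $u$ to its parent $u'$ is *cut* if $(\pi(u'),\pi(u)]$ meets $\alpha+R\mathbb Z$. It is *marked* if it is not cut and this interval meets $\alpha+r\mathbb Z$. Links with $d'=R$ are always cut, so $d'=d$ on uncut links.

The lower end of a cut link is an exit, with the grade of that link. The other relays are $t$ and the lower ends of marked links. The lower end of a marked link $\ell$ gets an outgoing link, of the same grade, to the next relay above it.

A tree path of uncut links is shorter than $R$, so it contains at most $R/r$ marked links. This gives (a). A tree path whose links are neither cut nor marked is shorter than $r$. So (b) holds when $w_s$ is the first relay at or above the center of $s$. For the same reason, the new link that replaces a marked link $\ell$ has length at most $d'(\ell)+r$.

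A link is cut with probability $d'(\ell)/R$, and marked with probability at most $\min\{1,d'(\ell)/r\}$. The three quantities in (c) therefore have expected sum at most $3C$. Only $O(nR/r)$ choices of $\alpha$ give different outcomes, and $R/r\le2\Lambda h$ by Lemma 5.2(c). We try them all. □

### 5.3 The algorithm

Turn every stride into a request by Lemma 3.1, with $M=64/\eta$. Then lower the grade of each request to the least grade among it and the later requests of the same source. The grades of each source are now nondecreasing. Support is preserved, and $\sum\delta_\kappa R_j$ grows by a factor of at most $8/7$. Hence
$$\sum_{\text{requests }(s,i,j,\kappa)}dem_s\,\delta_\kappa R_j=O(G/\eta). \tag{6}$$

Run Select once, on all requests together. The stations have total weight $O(F/\eta)$. Build the relay system of every block.

Next we join the pieces. A *port* is a node with a scale, a grade and a size.

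* A station of reach $j$ has a port at each scale $1,\dots,j$, with the station's grade and size $L$.
* An exit of $I=(a,b]$ has a port at scale $b$, with the exit's grade and size $|I|$.

A port at node $p$, with scale $i$ and grade $\kappa$, gets the following links whenever their targets exist.

1. A link of grade $\kappa$ to $t$, if $d(p,t)\le30R_i$.
2. For each block $(i,b]$ whose size is within a factor 2 of the port's size, a link of grade $\kappa$ to a relay of least toll among that block's relays in $B(p,30R_i)$.
3. A link of grade $\kappa$ to a thickest station among those of reach above $i$ in $B(p,30R_i)$.
4. For each $\kappa'\le\kappa$, a link of grade $\kappa'$ to a station of largest reach among those of grade at least $\kappa'$ in $B(p,60R_i)$.

These links have total fixed cost $O(\sigma_\kappa R_i)$. A port cannot afford a separate link toward each thicker grade. Rule 3 takes it to a station that can, because the fixed costs in rule 4 form a geometric series.

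Each source $s$ now passes through its segments in order. If it reaches $t$, it stops. We maintain the following.

> **Invariant.** After a segment ending at $i$, the source is at a port of scale $i$ within distance $13R_i$ of $s$.

For its first segment, the source's own station or relay $w_s$ is at $s$ itself, and it starts there. For a later segment, let $p$ be its current port.

*A stride with request $(s,i,j,\kappa)$.* The request's own station $z$ is within $16R_i$ of $s$, hence within $30R_i$ of $p$. If $p$ is thinner than $\kappa$, take link 3. Since $z$ is a candidate, this leads to a station of grade at least $\kappa$, which has a port at scale $i$.

In either case the source is now at a port of scale $i$ and grade at least $\kappa$, within $60R_i$ of $z$. Take link 4 with $\kappa'=\kappa$. Again $z$ is a candidate, so this leads to a station of grade at least $\kappa$ and reach at least $j$. Its distance from $s$ is at most $(13+30+60)R_i\le13R_j$. Continue from its port at scale $j$.

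*A block $I=(i,b]$.* The relay $w_s$ is within $30R_i$ of $p$. By Lemma 5.2(b), $p$ has link 2 for $I$. Take it, arriving at a relay whose toll is at most that of $w_s$, and follow the relay system. An exit reached in this way is within $43R_i+R_b\le13R_b$ of $s$.

*The end.* The last segment ends at some $i\ge T_s$, so $d(p,t)\le21R_i$. Take link 1.

The number of scales is polynomial in the size of the input, and so is the running time.

### 5.4 The performance ratio

**Proposition 5.6** *The design has price $O(1/\eta+\Delta)(F+G)$. Every route has at most $(1+4\eta+\Lambda)h+\min\{h,q-1\}$ links.*

**Proof:** The sum of $\sigma_\kappa R_i$ over the ports of a station is at most $8/7$ times its weight. So the fixed cost of the port links is at most a constant times the total weight of the stations and exits.

Now consider the routing cost per unit on port links. A link 4 costs $O(\delta_\kappa R_j)$, where $(s,i,j,\kappa)$ is the request being served. A link 1, 2 or 3 taken after a stride has grade at least that of the stride's request, so it costs $O(\delta_\kappa R_j)$ for that request. Such a link taken after a block costs at most 30 times the toll of $w_s$. Each segment is charged at most twice. The price bound follows from (6) and Lemmas 5.4 and 5.5.

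Next we count the links of one source. Each segment after the first uses one link 2 or 4, and there is one final link. This makes $\nu+\beta$ links. The relay systems add at most $\sum_I8^{|I|}$.

Link 3 is used at most $\beta$ times directly after a block. Between two strides it is used only if the requested grade increases, which happens at most $\min\{\nu,q-1\}$ times. By Lemma 5.2(d), $\nu\le(1+2\eta)h+\beta$. The total is therefore at most
$$(1+4\eta)h+\min\{h,q-1\}+\sum_I\big(8^{|I|}+4\big).$$
By Lemma 5.2(c), the last sum is at most $\Lambda h$. □

**Proof of Theorem 5.1:** For (a), take $\eta=\varepsilon/5$ and $L=1$. Then $\Lambda=\eta$ and $\Delta=O(\log\log h)$. For (b), take $\eta=1/2$, and let $L$ be the largest power of two with $8^{3(L-1)}\le h^\varepsilon$. Then $\Lambda\le h^\varepsilon$ and $L\ge(\varepsilon/6)\log_8h$, so $\Delta=O(\log(2/\varepsilon))$. □

When there are few cable types, the same construction improves Theorem 4.1.

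**Corollary 5.7** *An $h$-level network of cost $O(qh)\,\mathrm{OPT}_h$ can be found in polynomial time.*

**Proof:** Take $\eta=1/(2h)$ and $L=1$. Then $m_s<0$, so there are no blocks, and each source has at most $h$ strides as in Section 4. Drop rule 3. Apply rule 4 to every grade $\kappa'$, giving the link the grade $\min\{\kappa,\kappa'\}$. The links of a port now have fixed cost $O(q\,\sigma_\kappa R_i)$. Each route has one link per stride. The routing cost of each link is charged, as before, to the stride just before it or just after it. □

## 6 Networks with many levels

**Theorem 6.1** *If $h\ge20\log n$, then an $h$-level network of cost*
$$O\!\left(\log^2\left(2+\frac{\log h}{\log(h/\log n)}\right)\right)\mathrm{OPT}_h$$
*can be found in polynomial time.*

If also $h\ge\log^{1+\gamma}n$, the fraction is at most $1+1/\gamma$, so the guarantee is a constant. If $h\le\log^2n$, the guarantee is $O((\log\log\log n)^2)$.

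The number of nodes around a source can double only $\log n$ times. We show that a range of scales with no doubling can be crossed like a single stride. This leaves only $O(\log n)$ segments for each source.

### 6.1 The algorithm

Take $\eta=1/2$, and let $L$ be the largest power of two for which $\Lambda\le h/(20\log n)$. The value $L=1$ qualifies. By maximality, $L\ge\frac1{18}\log(h/\log n)$. It therefore suffices to prove the guarantee $O(\Delta^2)$.

Compute the segments, requests, stations and relay systems of Section 5. Let $n_s(i)=|B(s,R_i)|$. Call $i$ a *growth index* of $s$ if $\lfloor\log n_s(i+1)\rfloor>\lfloor\log n_s(i)\rfloor$. There are at most $\log n$ of them.

A segment is *idle* if it contains no growth index and is not the last segment. Replace each maximal run of idle segments by its union $(i,j]$, which we call a *leap*. Then
$$n_s(j+1)<2\,n_s(i+1). \tag{7}$$

Each leap becomes a request $(s,i,j,\kappa)$, whose grade is determined by the last segment of the run.

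* If that segment is a stride, $\kappa$ is the grade of its request. All such leaps form one class.
* If it is a block $I$, then $\kappa$ comes from Lemma 3.1 applied to $(j-1,j]$ with parameters $(1,M_I)$. These leaps form one class for each $I$.

In both cases $B(s,R_j)$ supports $(j,\kappa)$, with the parameters of the class.

Run Select on each class and add the resulting stations to the others. Build the ports and their links as in Subsection 5.3, except that rule 2 now applies to blocks of every size. Route the sources as before, treating a leap as a stride.

### 6.2 The performance ratio

**Lemma 6.2** *The stations opened for leaps have total weight $O(\Delta F)$.*

**Proof:** Suppose that two leaps $(s,i,j,\kappa)$ and $(s',i',j,\kappa)$ of one class both open stations. Then $B(s,R_{i+1})$ and $B(s',R_{i'+1})$ are disjoint. Say the first contains no more nodes than the second.

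If $B(s,R_j)$ met $B(s',R_j)$, both small balls would lie in $B(s,3R_j)$. That would give $n_s(j+1)\ge2n_s(i+1)$, contrary to (7). So the balls of radius $R_j$ are disjoint too, and Lemma 3.2 applies to them.

By (2), the class of leaps that end in strides has weight $O(F)$. By (4), the class of $I$ has weight $O(F_I)$. Now use Lemma 5.4. □

**Proof of Theorem 6.1:** Each leap has a station of its reach and grade within $16R_i$ of its source. So the invariant of Subsection 5.3 still holds, and the extended rule 2 supplies the link into whichever block comes next.

The stations and exits have total weight $O(\Delta F+G)$. The links of a port now have fixed cost $O(\Delta\,\sigma_\kappa R_i)$. By Lemma 3.1(a), the bound (6) still holds with the leaps included. The argument of Proposition 5.6 gives a price of $O(\Delta^2)(F+G)$.

A source has at most $\log n+1$ segments that are not idle, and each leap is followed by one of them. It thus has at most $4\log n$ segments. It uses at most $8\log n\le0.4h$ port links.

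At most $2\log n$ of its blocks remain. By the Cauchy–Schwarz inequality and Lemma 5.2(c), they contribute at most
$$\sum_I8^{|I|}\le\sqrt{2\log n\cdot2\Lambda h}\le h/\sqrt5<0.5h$$
links. Every route therefore has at most $h$ links. □

## 7 Open problems

The main question left open is whether there is a constant-factor approximation that respects the level bound for every $h$. We know neither such an algorithm nor a hardness result that grows with $h$.

A smaller step would be to remove the term $\log\log h$ from Theorem 5.1(a). It arises only in Lemma 5.4, where one link of the fractional design may be charged by blocks of every size. We also do not know whether the additive term $\min\{h,q-1\}$, which comes from rule 3, can be removed at the same cost.
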